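# Self-Centered Coordination over Finitely Many Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Agostini's paradigm of meaning negotiation, an agent is *self-centered* if it describes a world of its own background whatever its partner says. We ask when such an agent can be relied on to describe the same world as its partner, up to isomorphism, and answer the question for all finite backgrounds. With no computability requirement, one self-centered agent succeeds with all self-centered agents over its background just in case every back-and-forth class of the background has a least member at the next level. For countable classes of partners, only the first two levels matter. Against partners whose world is fixed, we determine the least size of a successful self-centered team and the best success probability of a randomized self-centered agent. Probability $p$ can always be traded for a team of at most $(1/p)(1+\ln(1/p))$ agents. Finite backgrounds of computable linear orders show that $(1-o(1))(1/p)\ln(1/p)$ agents can be necessary as $p\to0$.

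## 1 Introduction

In the paradigm of [Ago02], two agents exchange first-order literals, and each tries to describe a structure from its own background that is acceptable to the other. The main results there concern self-centered agents. Their competence cannot be strictly improved [Ago02, Cor. 15], and every uniformly computable class of them has a computable coordinator [Ago02, Thm. 17].

The proof of the latter theorem asserts more than its statement. It gives the coordinator the union of its partners' backgrounds, and says that the coordinator is *itself self-centered*. This is the demanding part. With that background, an agent that merely repeats what it hears already coordinates, but it describes nothing if its partner says nothing. The stronger assertion is false in general (Example (5)). We determine how much of it can be recovered, and at what cost.

We study *exact* coordination, in which the two agents describe isomorphic structures, over an arbitrary finite background $\mathbf A$. All coordinators below are self-centered and based on $\mathbf A$. Call $\mathbf A$ *rooted* if, for every $\alpha$, each class of worlds in $\mathbf A$ with the same infinitary $\Sigma_\alpha$ theory has a member with least $\Sigma_{\alpha+1}$ theory. (For $\alpha=0$ the class is $\mathbf A$ itself.) We prove the following.

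- One agent coordinates exactly with all self-centered agents based on $\mathbf A$ just in case $\mathbf A$ is rooted. Otherwise no positive success probability can be guaranteed (Theorem (7)).
- Every countable class of such agents has a coordinator just in case the condition holds for $\alpha=0,1$. If it fails there and the worlds are computable, some uniformly computable class has none (Theorem (8)).
- Against partners whose world is fixed, the least team size is the number of rooted sets needed to cover $\mathbf A$. The best success probability $p$ is the reciprocal of the fractional covering number (Theorem (15)).
- That team size is at most $(1/p)(1+\ln(1/p))$, however large $\mathbf A$ is. The bound is asymptotically sharp, including the leading constant (Theorems (17) and (18)).

The negative results hold for arbitrary agents. The positive results use Borel determinacy and make no claim of computability, except for the backgrounds that witness sharpness.

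Section 2 gives an informal picture and Section 3 the definitions. Section 4 treats single coordinators, and Section 5 teams and probabilities. Section 6 constructs the computable examples. Sections 7 and 8 discuss earlier work and open questions.

## 2 A Game without Waiting

A seeker and an opponent share a finite stock of worlds. Each announces one literal per round. The seeker has two duties. Its announcements must always add up to a complete description of a world in the stock. If the opponent's announcements also describe such a world, the two worlds must be isomorphic.

The first duty prevents the seeker from waiting for evidence. Suppose that the stock consists of the order $\omega$ and its reverse $\omega^*$. The opponent can behave like $\omega$ for a long time, then like $\omega^*$, and so on. A seeker that keeps following it is driven to an order with no endpoints, which is not in the stock. With the stock $\{\omega,\omega+1\}$ the seeker is better off. If it abandons its candidate for a last element infinitely often, it is left with $\omega$, which is allowed.

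So the seeker needs a world to fall back on when the evidence never settles. We shall see that it needs one at every level of quantifier complexity at which the worlds differ, and that it needs nothing else.

## 3 The Paradigm

*Note on Notation.* We fix a countable vocabulary and variables $v_0,v_1,\dots$. A *world* is a countable structure, and isomorphic worlds are identified. $SEQ$ is the set of finite sequences of literals. $X$ is the Polish space of infinite sequences of literals, and $e|_n$ is the initial segment of $e\in X$ of length $n$. The *silent* sequence repeats $v_0\doteq v_0$ forever. We write $\Sigma_\alpha,\Pi_\alpha$ for the usual classes of $L_{\omega_1\omega}$ formulas, and $\boldsymbol\Sigma^0_\alpha,\boldsymbol\Pi^0_\alpha$ for the Borel classes. Ordinals are countable. For a numerical function $x$ and a finite set $B$, we put $x(B)=\sum_{b\in B}x(b)$.

### 3.1 Environments and agents

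We recall the notions of [Ago02]. A sequence $e\in X$ is an *environment for* $\mathcal A$ *via* $h$ if $h$ maps the variables onto $\mathcal A$ and $e$ lists exactly the literals true under $h$. An environment determines its world. We write $\mathrm{Env}(\mathcal A)$ for the set of environments for $\mathcal A$, and $\mathrm{Env}(\mathbf A)$ for the union of these sets over $\mathcal A\in\mathbf A$.

An *ability* is a total map $\Phi$ from $SEQ$ to literals. It induces a continuous map $\hat\Phi:X\to X$ by $\hat\Phi(e)_n=\Phi(e|_n)$. An *agent based on* a nonempty class of worlds $\mathbf A$, its *background*, is a pair $\langle\Phi,\mathbf A\rangle$. The *play* of $\Phi$ and $\Psi$ is the unique pair $(e,d)$ with $e=\hat\Phi(d)$ and $d=\hat\Psi(e)$.

The agent $\langle\Phi,\mathbf A\rangle$ is *self-centered* if its side of every play lies in $\mathrm{Env}(\mathbf A)$. Every sequence is played by an *oblivious* ability, one that ignores what it hears. So the condition says that $\hat\Phi[X]\subseteq\mathrm{Env}(\mathbf A)$.

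(1) DEFINITION: Suppose that, after finite and possibly empty initial segments are deleted, each side of a play is an environment for a world in its agent's background. The agents

- *m-coordinate* if every finite part of each environment is satisfiable in a world of the other background;
- *ef-coordinate* if each whole environment is so satisfiable;
- *coordinate exactly* if the two environments are for the same world.

The first two criteria are Definitions 4 and 5 of [Ago02]. The third is the reading of ef-coordination given in Section 3.4 of that paper. For self-centered agents the deletions make no difference: if a tail of an environment is again an environment, it has the same range.

### 3.2 Sources, teams and chance

From now on $\mathbf A$ is a finite background. A *probabilistic agent* based on $\mathbf A$ is a Borel probability measure $\nu$ on the space of abilities, with the product topology. It is *self-centered* if, for every $e\in X$, we have $\hat\Phi(e)\in\mathrm{Env}(\mathbf A)$ for $\nu$-almost all $\Phi$.

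(2) DEFINITION: A *source* is a self-centered agent with background $\{\mathcal A\}$ for some $\mathcal A\in\mathbf A$.

1. $\mathrm{team}(\mathbf A)$ is the least size of a set of self-centered agents based on $\mathbf A$ such that every source coordinates exactly with at least one of them.
2. $\mathrm{prob}(\mathbf A)$ is the supremum of the $p$ such that some self-centered probabilistic agent based on $\mathbf A$ coordinates exactly with each source with probability at least $p$.

A source may adapt its presentation to what it hears, but not its world. An environment for $\mathcal B$ is satisfiable in $\mathcal A$ just in case $\mathcal B$ embeds in $\mathcal A$. Hence, if no world of $\mathbf A$ embeds in another, Definition (2) is unchanged when exact coordination is replaced by ef-coordination.

### 3.3 Cells

For $\alpha\ge1$, write $\mathcal A\sqsubseteq_\alpha\mathcal B$ if every $\Sigma_\alpha$ sentence true in $\mathcal A$ is true in $\mathcal B$. Let $\equiv_\alpha$ be the associated equivalence, and let $\equiv_0$ relate all worlds. Then $\sqsubseteq_{\alpha+1}$ implies $\equiv_\alpha$, and at a limit ordinal $\equiv_\alpha$ is the intersection of the earlier equivalences. By Scott's isomorphism theorem, distinct worlds are inequivalent for some $\alpha$.

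(3) DEFINITION: Let $C$ be a finite set of at least two worlds. Its *level* $\mathrm{lev}(C)$ is the largest $\alpha$ such that all its members are $\equiv_\alpha$. Its *children* are its $\equiv_{\alpha+1}$ classes, partially ordered by $\sqsubseteq_{\alpha+1}$. We call $C$ *defective* if it has no least child. A singleton has level $\infty$ and is not defective.

The *cells* of $\mathbf A$ are $\mathbf A$, its children, their children, and so on. A nonempty finite set of worlds is *rooted* if none of its cells is defective.

For a child $D$ of $C$, let $D^\uparrow$ be the union of the children $\ge D$, and $D^\downarrow$ the union of the children $\le D$. By induction, a cell of level $\alpha$ is a whole $\equiv_\alpha$ class of $\mathbf A$. So if $D$ is a child of such a cell and $\mathcal A\in D$, then
$$D^\uparrow=\{\mathcal B\in\mathbf A:\mathcal A\sqsubseteq_{\alpha+1}\mathcal B\},\qquad D^\downarrow=\{\mathcal B\in\mathbf A:\mathcal B\sqsubseteq_{\alpha+1}\mathcal A\}.$$

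(4) LEMMA: Let $|C|\ge2$. A nonempty $B\subseteq C$ is rooted just in case there is a least child of $C$ among those meeting $B$, and $B\cap D$ is rooted for each child $D$ meeting $B$.

*Proof:* This is trivial if $B$ meets only one child. Otherwise $B$ has the same level as $C$, and its children are the nonempty sets $B\cap D$, in the same order. ∎

### 3.4 Two examples

(5) *Example:* Take a unary predicate $H$ and the two one-point worlds. For each world and each $n$, consider the source that is silent for $n$ rounds and then describes that world. These sources form a uniformly computable class.

Let $\Phi$ be self-centered, with any background. Against the silent sequence it asserts $Hv_0$ or $\neg Hv_0$ at some round $n$. It does the same against the source that is silent for $n$ rounds and holds the opposite world. So no self-centered agent even m-coordinates with the whole class.

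For m-coordination the remedy is simple. If $\mathbf A$ has a $\sqsubseteq_1$-least world, an agent that always describes that world m-coordinates with every source. Exact coordination involves the higher levels.

(6) *Example:* All infinite linear orders are $\equiv_1$. Having a first element and having a last element are $\Sigma_2$ properties, so $\{\omega,\omega^*\}$ is defective, of level 1. A tuple from $\omega$ satisfies the same $\Pi_1$ formulas in $\omega+1$, so $\omega\sqsubseteq_2\omega+1$ and $\{\omega,\omega+1\}$ is rooted. Proposition (20) gives a defective pair of level 4. These three pairs exhibit the three cases distinguished by the next two theorems.

## 4 Competence of Self-Centered Agents

(7) THEOREM: For a finite background $\mathbf A$ the following are equivalent.

a. $\mathbf A$ is rooted.

b. Some self-centered agent based on $\mathbf A$ coordinates exactly with every self-centered agent based on $\mathbf A$.

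c. For some $\varepsilon>0$, some self-centered probabilistic agent based on $\mathbf A$ coordinates exactly with each self-centered agent based on $\mathbf A$ with probability at least $\varepsilon$.

In particular, finite teams do not help against partners who may choose their world during the play, since a team member can be picked at random.

(8) THEOREM: For a finite background $\mathbf A$ the following are equivalent.

a. No cell of level 0 or 1 is defective.

b. For every countable class of self-centered agents based on $\mathbf A$, some self-centered agent based on $\mathbf A$ coordinates exactly with all its members.

If (a) fails and the vocabulary and worlds are computable, then (b) fails for a uniformly computable class.

The proofs have two ingredients. A category argument finds a sequence on which the seeker is pulled toward several children at once. A fixed point argument shows that, if the relevant cells have least children, the opponent cannot always avoid the seeker's world.

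### 4.1 Category

(9) LEMMA: Let $\beta\ge1$.

a. For each $\Sigma_\beta$ sentence $\varphi$ there is a $\boldsymbol\Sigma^0_\beta$ set $[\varphi]\subseteq X$ that contains an environment just in case its world satisfies $\varphi$. Each $\mathrm{Env}(\mathcal A)$ is Borel.

b. If $D$ is a child of a cell of level $\alpha$, there are $U_D\in\boldsymbol\Sigma^0_{\alpha+1}$ and $F_D\in\boldsymbol\Pi^0_{\alpha+1}$ whose intersections with $\mathrm{Env}(\mathbf A)$ are $\mathrm{Env}(D^\uparrow)$ and $\mathrm{Env}(D^\downarrow)$, respectively.

c. If $\nu$ is a finite Borel measure on abilities and $F\subseteq X$ is $\boldsymbol\Pi^0_\beta$, then $\{e:\nu\{\Phi:\hat\Phi(e)\in F\}\ge q\}$ is $\boldsymbol\Pi^0_\beta$ for every real $q$.

*Proof:* (a) Use induction on formulas, allowing free variables. A finitary quantifier-free formula is confirmed by the appearance of finitely many literals, which is an open condition. Disjunctions and existential quantifiers become countable unions, since every element is named by a variable. Negations of $\Sigma_\gamma$ formulas, for $\gamma\ge1$, become complements.

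A sequence is an environment for some world just in case its range is a maximal finitely satisfiable set of literals that equates every term with a variable. This condition is Borel. Now use a Scott sentence for $\mathcal A$.

(b) Separate $D$ from each world of $\mathbf A\setminus D^\uparrow$ by a $\Sigma_{\alpha+1}$ sentence, and from each world of $\mathbf A\setminus D^\downarrow$ by a $\Pi_{\alpha+1}$ sentence. Apply (a) and take finite intersections.

(c) The map $(\Phi,e)\mapsto\hat\Phi(e)$ is continuous. So it suffices to show that $\{e:\nu(T^e)>q\}$ is $\boldsymbol\Sigma^0_\beta$ whenever $T$ is a $\boldsymbol\Sigma^0_\beta$ set of pairs, with sections $T^e$. Write $T$ as an increasing union of sets $T_n$. These are finite unions of clopen rectangles if $\beta=1$, and belong to lower $\boldsymbol\Pi^0$ classes otherwise. Then $\nu(T^e)>q$ just in case $\nu(T_n^e)\ge q'$ for some $n$ and some rational $q'>q$. For $\beta=1$ each $\nu(T_n^e)$ is locally constant in $e$. For $\beta>1$ use induction. ∎

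Let $P_{\mathcal A}$ be the space of pairs $(h,e)$ such that $e$ is an environment for $\mathcal A$ via $h$. It is a $G_\delta$ subset of $\mathcal A^{\mathbb N}\times X$, hence Polish. We call $S\subseteq X$ *meager for* $\mathcal A$ if $\{(h,e)\in P_{\mathcal A}:e\in S\}$ is meager, and similarly for nonmeager and comeager. The next lemma is Vaught's argument [Vau74], adapted to environments.

(10) LEMMA: Let $\alpha\ge1$ and $\mathcal A\sqsubseteq_\alpha\mathcal B$. A $\boldsymbol\Sigma^0_\alpha$ set that is nonmeager for $\mathcal A$ is nonmeager for $\mathcal B$.

*Proof:* Consider pairs $(n,\sigma)$ where $\sigma\in SEQ$ uses only variables among $v_0,\dots,v_{n-1}$. If the $n$-tuple $\bar a$ satisfies $\sigma$, let $[\bar a,\sigma]$ be the set of $(h,e)$ extending $(\bar a,\sigma)$. These sets are nonempty and form a basis of $P_{\mathcal A}$.

For $S\in\boldsymbol\Sigma^0_\alpha$ we define a $\Sigma_\alpha$ formula $\varphi_{S,n,\sigma}$. In any world, it holds of such an $\bar a$ just in case $S$ is nonmeager in $[\bar a,\sigma]$.

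If $S$ is open, take the disjunction of $\exists v_n\dots v_{m-1}\bigwedge\tau$ over all $(m,\tau)$ extending $(n,\sigma)$ such that every sequence beginning with $\tau$ lies in $S$. If $S=\bigcup_kS_k$ with each $S_k$ in a lower $\boldsymbol\Pi^0$ class, take the disjunction of
$$\exists v_n\dots v_{m-1}\Big(\bigwedge\tau\ \wedge\ \neg\varphi_{X\setminus S_k,\,m,\,\tau}\Big)$$
over all $k$ and all extensions $(m,\tau)$. This is correct because a Borel set is nonmeager in an open set just in case it is comeager in some basic open subset. The lemma follows from the case $n=0$, $\sigma=\emptyset$. ∎

(11) DEFINITION: Let $\alpha\ge1$. A set $S\subseteq X$ is *$\alpha$-dense for* $\mathcal A$ if it meets $V\setminus V'$ whenever $V,V'\in\boldsymbol\Sigma^0_\alpha$, $V$ is nonmeager for $\mathcal A$, and $V'$ is meager for $\mathcal A$.

Such a set is nonempty. A set that is comeager for $\mathcal A$ is $\alpha$-dense for every $\alpha$, and density passes to supersets and to smaller $\alpha$. By Lemma (10), $\alpha$-density depends only on the $\equiv_\alpha$ class of $\mathcal A$.

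(12) LEMMA: Let $\alpha\ge0$, and let $(\mathcal A_k)$ be a countable family of $\equiv_\alpha$ worlds. Suppose that each $S_k$ is $\boldsymbol\Pi^0_{\alpha+1}$ and $\max(\alpha,1)$-dense for $\mathcal A_k$. Then $\bigcap_kS_k$ is nonempty. If $\alpha\ge1$, it is $\alpha$-dense for every $\mathcal A_k$.

*Proof:* Every neighborhood of the silent sequence is nonmeager for every world. So if $\alpha=0$, each of the closed sets $S_k$ contains the silent sequence.

Let $\alpha\ge1$. Fix one of the worlds, $\mathcal A$, and sets $V,V'$ as in Definition (11). Every $S_k$ is $\alpha$-dense for $\mathcal A$. By Kuratowski's theorem [Kec95, 22.18], countably many $\boldsymbol\Delta^0_\alpha$ sets can be made clopen in a finer Polish topology whose open sets are $\boldsymbol\Sigma^0_\alpha$ in the original one. Every $\boldsymbol\Sigma^0_\alpha$ subset of $X$ is a countable union of $\boldsymbol\Delta^0_\alpha$ sets. So there is such a topology $\mathcal T$ in which $V,V'$ are open and all the $S_k$ are $G_\delta$.

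Let $M$ be the union of the $\mathcal T$-open sets that are meager for $\mathcal A$. It contains $V'$, and by second countability it is meager for $\mathcal A$. The set $K=X\setminus M$ is $\mathcal T$-closed and meets $V$. If a $\mathcal T$-open set $O$ meets $K$, then $O$ is nonmeager for $\mathcal A$, so each $S_k$ meets $O\setminus M$. Thus each $S_k\cap K$ is a dense $G_\delta$ in the Polish space $(K,\mathcal T)$. By Baire's theorem, $\bigcap_kS_k$ meets $V\cap K\subseteq V\setminus V'$. ∎

### 4.2 A fixed point

(13) LEMMA: Let $\Theta:X\to X$ be continuous, and let $Z\supseteq\mathrm{Env}(\mathbf A)$ satisfy $\Theta[Z]\subseteq\mathrm{Env}(\mathbf A)$. Assume either that

i. $\mathbf A$ is rooted, or that

ii. $Z$ is $F_\sigma$ and every defective cell has level at least 2.

Then there are $\mathcal A\in\mathbf A$ and $e\in\mathrm{Env}(\mathcal A)$ with $\Theta(e)\in\mathrm{Env}(\mathcal A)$.

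*Proof:* For $B\subseteq\mathbf A$ put $Z(B)=\{e\in Z:\Theta(e)\in\mathrm{Env}(B)\}$. If $D$ is a child of a cell of level $\alpha$, then $Z(D^\uparrow)=Z\cap\Theta^{-1}[U_D]$. Since $Z\supseteq\mathrm{Env}(\mathbf A)$, Lemma (10) gives:

($*$) If $Z(D^\uparrow)$ is nonmeager for $\mathcal A\in\mathbf A$ and $\mathcal A\sqsubseteq_{\alpha+1}\mathcal B\in\mathbf A$, then it is nonmeager for $\mathcal B$.

Call a cell $C$ *good* if $Z(C)=V\setminus V'$, where $V$ is nonmeager and $V'$ is meager for every member of $C$. In case (ii), when $C$ is not a singleton, we also require $V,V'\in\boldsymbol\Sigma^0_{\max(2,\mathrm{lev}(C))}$. The cell $\mathbf A$ is good, with $V=Z$ and $V'=\emptyset$. A good singleton gives the conclusion. So it suffices to show that a good cell $C$ of level $\alpha<\infty$ has a good child.

Call a child $D$ *attractive* if $Z(D^\uparrow)$ is nonmeager for the members of $D$. By ($*$), the choice of member does not matter.

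Some child is attractive. If there is a least child $D$, it is attractive because $D^\uparrow=C$. Otherwise we are in case (ii) and $\alpha\ge2$. Suppose that no child is attractive. Then each $X\setminus Z(D^\uparrow)$ is $\boldsymbol\Pi^0_{\alpha+1}$ and comeager for the members of $D$. By Lemma (12) their intersection, $X\setminus Z(C)$, is $\alpha$-dense for the members of $C$. But it misses $V\setminus V'$, a contradiction.

Now let $D$ be maximal among the attractive children. We have
$$Z(D)=Z(D^\uparrow)\setminus\bigcup_{E>D}Z(E^\uparrow).$$
If some $Z(E^\uparrow)$ with $E>D$ were nonmeager for a member of $D$, then ($*$) would make $E$ attractive. So the union is meager for all members of $D$. In case (ii), both $Z(D^\uparrow)$ and the union are $\boldsymbol\Sigma^0_{\max(2,\alpha+1)}$, and $\mathrm{lev}(D)\ge\alpha+1$. Hence $D$ is good. ∎

### 4.3 Proofs of the theorems

*Proof of (a)⇒(b) in Theorems (7) and (8):* For Theorem (7), let $W=X\times\mathrm{Env}(\mathbf A)$. For Theorem (8), let $W$ be the union of the graphs of the maps $\hat\Psi$, for $\Psi$ in the given countable class. This second set is $F_\sigma$.

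Consider the following game. In round $n$ the seeker plays a literal $e_n$, and then the opponent plays a literal $d_n$. The seeker wins if $e\in\mathrm{Env}(\mathbf A)$ and, in case $(e,d)\in W$, the sequences $e$ and $d$ are environments for the same world. The payoff set is Borel, so one player has a winning strategy [Mar75].

A winning strategy for the opponent gives a continuous map $\Theta:e\mapsto d$. Put $Z=\{e:(e,\Theta(e))\in W\}$. Then $\Theta[Z]\subseteq\mathrm{Env}(\mathbf A)$, and $Z$ is $F_\sigma$ if $W$ is. Since the strategy wins, every $e\in\mathrm{Env}(\mathbf A)$ lies in $Z$ and describes a different world from $\Theta(e)$. This contradicts Lemma (13).

So the seeker has a winning strategy. It defines a self-centered agent based on $\mathbf A$. Its play with each of the required partners lies in $W$, so they coordinate exactly. ∎

*End of the proof of Theorem (8):* For each $\mathcal A\in\mathbf A$ and each basic open set $[\bar a,\sigma]$ of $P_{\mathcal A}$, fix an environment for $\mathcal A$ beginning with $\sigma$. Let $Y_{\mathcal A}$ be the set of these environments. The oblivious agents that play them form a countable class.

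If the worlds are computable, the class can be made uniformly computable. Name $\bar a$ by the first variables, name all of $\mathcal A$ by the remaining ones according to a fixed computable presentation, and list the true literals after $\sigma$.

The set $Y_{\mathcal A}$ is 1-dense for $\mathcal A$. Indeed, it meets every open set that meets $\mathrm{Env}(\mathcal A)$, while an open set that is meager for $\mathcal A$ misses $\mathrm{Env}(\mathcal A)$.

Suppose that a cell of level $\alpha\le1$ has distinct minimal children $D_1,D_2$, and that a self-centered $\langle\Phi,\mathbf A\rangle$ coordinates exactly with our class. The set $\hat\Phi^{-1}[F_{D_i}]$ is $\boldsymbol\Pi^0_{\alpha+1}$ and contains $Y_{\mathcal A}$ for $\mathcal A\in D_i$. By Lemma (12), some $e$ belongs to both sets. Since $\hat\Phi(e)\in\mathrm{Env}(\mathbf A)$, its world lies in $D_1\cap D_2=\emptyset$, which is absurd. ∎

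*End of the proof of Theorem (7):* Clearly (b) implies (c). Suppose that (a) fails, so that a cell of some level $\alpha$ has distinct minimal children $D_1,D_2$. Let $\nu$ be a self-centered probabilistic agent, and let $\varepsilon>0$. We construct a partner that listens for finitely many rounds and then chooses a child which $\nu$ is unlikely to match.

For $\pi\in SEQ$ and $i=1,2$, put
$$f_{\pi,i}(e)=\nu\{\Phi:\hat\Phi(e)\text{ begins with }\pi\text{ and lies in }F_{D_i}\}.$$
For $\sigma\in SEQ$ and rational $q$, the set
$$N(\sigma,\pi,i,q)=\{e:e\text{ begins with }\sigma\text{ and }f_{\pi,i}(e)<q\}$$
is $\boldsymbol\Sigma^0_{\alpha+1}$ by Lemma (9). Apply Lemma (12) to the complements of those $N(\sigma,\pi,i,q)$ that miss $\mathrm{Env}(D_i)$. We obtain $e^*$ such that every $N(\sigma,\pi,i,q)$ containing $e^*$ meets $\mathrm{Env}(D_i)$.

For $i=1,2$, the numbers $f_{\pi,i}(e^*)$ are the cylinder values of a finite measure on $X$ concentrated on $\mathrm{Env}(D_i)$. These two sets are disjoint. Approximate $\mathrm{Env}(D_1)$, in the sum of the two measures, by a union of cylinders of a common length. This gives $n$ with
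$$\sum_{|\pi|=n}\min_if_{\pi,i}(e^*)<\varepsilon .$$
For each $\pi$ of length $n$, choose an index $i(\pi)$ and a rational $q_\pi>f_{\pi,i(\pi)}(e^*)$ so that $\sum_\pi q_\pi<\varepsilon$. By the choice of $e^*$, there is $e_\pi\in\mathrm{Env}(D_{i(\pi)})$ that begins with $e^*|_n$ and satisfies $f_{\pi,i(\pi)}(e_\pi)<q_\pi$.

Let $\Psi$ begin by playing $e^*|_n$. If it hears $\pi$ during those rounds, it goes on to complete $e_\pi$. Then $\langle\Psi,\mathbf A\rangle$ is self-centered. Outside a $\nu$-null set, an ability that coordinates exactly with it belongs to the event measured by $f_{\pi,i(\pi)}(e_\pi)$ for some $\pi$. The success probability is therefore less than $\varepsilon$. ∎

## 5 Teams and Probabilistic Agents

The partner just constructed chooses its world after listening. A source cannot do this, and against sources both teams and chance are useful.

(14) DEFINITION: For a nonempty finite set $C$ of worlds, $\mathrm{cov}(C)$ is the least number of rooted subsets that cover $C$. The number $\mathrm{cov}^*(C)$ is the least total of nonnegative weights on the rooted subsets such that, for every world, the sets containing it weigh at least 1 together.

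(15) THEOREM: For every finite background $\mathbf A$,
$$\mathrm{team}(\mathbf A)=\mathrm{cov}(\mathbf A),\qquad \mathrm{prob}(\mathbf A)=1/\mathrm{cov}^*(\mathbf A),$$
and the supremum defining $\mathrm{prob}(\mathbf A)$ is attained.

We first show that the covering numbers can be computed one cell at a time.

(16) LEMMA: Let $|C|\ge2$. Then $\mathrm{cov}(C)$ is the minimum of $x(C)$ over all $x:C\to\mathbb N$ such that
$$x(D^\downarrow)\ge\mathrm{cov}(D)\quad\text{for every child }D.$$
The same holds for $\mathrm{cov}^*$, with nonnegative real $x$. In both cases some optimal $x$ is supported on one world from each minimal child.

*Proof:* Take a cover, integral or fractional. Move the weight of each rooted set $B$ to a world in the least child that meets $B$. The sets that meet $D$ put their weight in $D^\downarrow$. By Lemma (4), their traces form a cover of $D$ by rooted sets. So the resulting $x$ satisfies the constraints. Moving weight down to minimal children preserves them.

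Conversely, let an integral $x$ satisfy the constraints. Place $x(\mathcal B)$ tokens on each world $\mathcal B$. For each child $D$, give every token in $D^\downarrow$ one set from an optimal cover of $D$, using every set at least once. The union of the sets given to a token is rooted by Lemma (4). These $x(C)$ unions cover $C$.

In the fractional case, draw $\mathcal B$ with probability $x(\mathcal B)/x(C)$. For each child $D$ with $\mathcal B\in D^\downarrow$, draw a rooted subset of $D$ from a normalized optimal fractional cover. The union is rooted. It contains a given world of a child $D$ with probability at least
$$\frac{x(D^\downarrow)}{x(C)\,\mathrm{cov}^*(D)}\ge\frac1{x(C)}.$$
Multiplying the distribution of the union by $x(C)$ gives a fractional cover. ∎

*Proof of Theorem (15):* For each rooted $B\subseteq\mathbf A$, Theorem (7) gives an ability $\Phi_B$ that always describes a world of $B$ and coordinates exactly with every source whose world is in $B$. So a cover gives a team. A normalized optimal fractional cover gives success probability at least $1/\mathrm{cov}^*(\mathbf A)$.

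We prove the two converse inequalities together. Given a successful team, let $\nu$ be its counting measure and let $c=\mathrm{cov}$. Given a probabilistic agent with success probability at least $p>0$, let $\nu$ be its measure divided by $p$ and let $c=\mathrm{cov}^*$. Put
$$x_e(\mathcal A)=\nu\{\Phi:\hat\Phi(e)\in\mathrm{Env}(\mathcal A)\}.$$
For a team, $x_e$ is integral. By self-centeredness, $x_e(\mathbf A)$ is the total mass of $\nu$ for *every* $e\in X$. Success with oblivious sources gives $x_e(\mathcal A)\ge1$ for $e\in\mathrm{Env}(\mathcal A)$.

For a cell $C$ let $H_C=\{e:x_e(C)\ge c(C)\}$. We claim that $H_C$ is nonempty, and that it is $\beta$-dense for the members of $C$ whenever $1\le\beta\le\mathrm{lev}(C)$. For $C=\{\mathcal A\}$ this holds because $H_C\supseteq\mathrm{Env}(\mathcal A)$.

Let $C$ have level $\alpha$, and assume the claim for its children. For each child $D$, the set
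$$S_D=\{e:x_e(D^\downarrow)\ge c(D)\}$$
is $\boldsymbol\Pi^0_{\alpha+1}$ by Lemma (9). It contains $H_D$, and $\mathrm{lev}(D)\ge\alpha+1$. So Lemma (12) applies to the sets $S_D$. By Lemma (16), their intersection is contained in $H_C$. This proves the claim.

Since $H_{\mathbf A}$ is nonempty, the total mass of $\nu$ is at least $c(\mathbf A)$. ∎

Each cell may introduce a new gap between the integral and the fractional optimum. Nevertheless, the accumulated gap is bounded in terms of the success probability alone.

(17) THEOREM: If $\mathbf A$ is finite and $p=\mathrm{prob}(\mathbf A)$, then
$$\frac1p\le\mathrm{team}(\mathbf A)\le\frac1p\Big(1+\ln\frac1p\Big).$$

*Proof:* The first inequality says that $\mathrm{cov}^*\le\mathrm{cov}$. For the second, let $f(s)=s(1+\ln s)$. We show that $\mathrm{cov}(C)\le f(\mathrm{cov}^*(C))$ by induction on cells. For singletons both sides are 1.

Let $s=\mathrm{cov}^*(C)$, and let $x_1,\dots,x_m$ be optimal fractional weights on the minimal children, as in Lemma (16). The constraints for these children give $x_i\ge1$. Put $q_i=x_i(1+\ln s)$, so that $\sum_iq_i=f(s)$.

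Round the $q_i$ to integers $y_i$ with sum $\lfloor f(s)\rfloor$, rounding up those with the largest fractional parts and rounding down the others. The errors $\delta_i=q_i-y_i$ differ pairwise by at most 1, and their sum $\theta$ lies in $[0,1)$. For a nonempty $I\subseteq\{1,\dots,m\}$ with complement $J$,
$$m\,\delta(I)-|I|\,\theta=\sum_{i\in I,\,j\in J}(\delta_i-\delta_j)\le|I||J|.$$
Hence $\delta(I)<|I||J|/m+1$. Put $a=x(I)\ge|I|$ and $b=x(J)\ge|J|$. Since $ab/(a+b)$ is nondecreasing in each variable,
$$q(I)-f(a)=a\ln\frac sa\ge a\Big(1-\frac as\Big)=\frac{ab}{a+b}\ge\frac{|I||J|}m .$$
Therefore $y(I)>f(x(I))-1$.

Given a child $D$, let $I$ index the minimal children $\le D$. Then $x(I)\ge\mathrm{cov}^*(D)$, so by induction $y(I)>\mathrm{cov}(D)-1$. As $y(I)$ is an integer, $y(I)\ge\mathrm{cov}(D)$. Lemma (16) now gives $\mathrm{cov}(C)\le\lfloor f(s)\rfloor$. ∎

## 6 Computable Agents

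We show that the logarithm in Theorem (17) is necessary, already for computable linear orders.

(18) THEOREM: For each $p\in(0,1)$ there is a finite background $\mathbf A_p$ of computable linear orders, none embeddable in another, such that:

a. a rational mixture of finitely many computable self-centered agents based on $\mathbf A_p$ coordinates exactly with every source with probability at least $p$;

b. $\mathrm{team}(\mathbf A_p)\ge(1-o(1))\,\frac1p\ln\frac1p$ as $p\to0$.

Both statements also hold with ef-coordination in place of exact coordination.

The proof has two parts. We first realize an arbitrary arrangement of cells by linear orders. We then choose arrangements in which rounding losses accumulate.

### 6.1 Backgrounds of a given shape

A *shape* is a finite rooted tree in which every inner node has at least two children, together with a partial order on the children of each inner node. The cells of a background form a shape. By Lemma (16), the shape determines $\mathrm{cov}$ and $\mathrm{cov}^*$.

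Our building block is a standard instance of the theorem on pairs of structures [AK90]. We include a proof of the uniform version that we need. Here $\Sigma^0_m$ and $\Pi^0_m$ are the lightface classes, and $\Pi^0_0$ means decidable clopen.

(19) LEMMA: Let $k\ge1$ and let $S\subseteq X$ be $\Sigma^0_{2k+1}$. Some total computable map $X\to X$ sends each $e\in S$ to an environment for $\omega^k\cdot2$, and each $e\notin S$ to an environment for $\omega^k$. Moreover, $\omega^k\sqsubseteq_{2k+1}\omega^k\cdot2$, and some finitary $\Sigma_{2k+1}$ sentence is true in $\omega^k\cdot2$ and false in $\omega^k$.

*Proof:* We use two uniform normal forms. First, a $\Sigma^0_{m+1}$ set is a *disjoint* union of a sequence of $\Pi^0_m$ sets. This is clear for $m=0$. For $m>0$, write the set as $\bigcup_nP_n$ with $P_n\in\Pi^0_m$. Each $P_n\setminus\bigcup_{j<n}P_j$ is the intersection of $P_n$ with a $\Sigma^0_m$ set, which can be split by induction.

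Second, a $\Pi^0_{m+2}$ set consists of the points lying in infinitely many terms of some sequence of $\Pi^0_m$ sets. To see this, write it as a decreasing intersection of $\Sigma^0_{m+1}$ sets and apply the first normal form to each.

We claim that, uniformly in a $\Pi^0_{2k}$ set $T$, we can enumerate from $e$ a well-order whose type is $\omega^k$ if $e\in T$ and is smaller otherwise. For $k=0$, enumerate one point or none. For $k+1$, use the second normal form and take the ordered sum of the orders obtained for its terms. The sum is $\omega^{k+1}$ if infinitely many summands are $\omega^k$, and is smaller otherwise.

Now write $S$ as a disjoint union of $\Pi^0_{2k}$ sets, with associated orders $\gamma_n$, and describe $\sum_n(\gamma_n+\omega^{k-1})$. If $e\in S$, exactly one $\gamma_n$ is $\omega^k$ and the sum is $\omega^k\cdot2$. Otherwise the sum is $\omega^k$.

Next choose $S$ so that its complement is not $\boldsymbol\Sigma^0_{2k+1}$. If a $\Sigma_{2k+1}$ sentence $\varphi$ were true in $\omega^k$ and false in $\omega^k\cdot2$, that complement would be a continuous preimage of $[\varphi]$. So $\omega^k\sqsubseteq_{2k+1}\omega^k\cdot2$.

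Finally, let $\lambda_0(x)$ be true. Let $\lambda_{j+1}(x)$ say that $x$ is not least and that the points satisfying $\lambda_j$ are strictly cofinal below $x$. Then $\lambda_k$ is $\Pi_{2k}$, and in an ordinal it defines the nonzero multiples of $\omega^k$. The required sentence is $\exists x\,\lambda_k(x)$. ∎

(20) PROPOSITION: Every shape is the shape of a background $\mathbf A$ of computable linear orders, none embeddable in another, in which an inner node at depth $h$ has level $2h+4$. For every rooted $B\subseteq\mathbf A$, some computable self-centered agent based on $B$ coordinates exactly with all sources whose world is in $B$.

*Proof:* We may assume that there are $n\ge2$ leaves, numbered $1,\dots,n$. List the nodes other than the root as $u_1,\dots,u_r$, and put $k(u)=\mathrm{depth}(u)+1\ge2$. Say that $u$ is *doubled* for leaf $i$ if the path from the root to $i$ passes through $u$ or through a sibling greater than $u$. Let $L_u(i)$ be $\omega^{k(u)}\cdot2$ in that case, and $\omega^{k(u)}$ otherwise.

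Let $Q=1+\zeta+1$, where $\zeta$ is the order of the integers. Fix an integer $M$ greater than every $k(u)$. The worlds are
$$\mathcal W_i=\omega^M\cdot i+Q+L_{u_1}(i)+Q+\dots+L_{u_r}(i)+Q+\big(\omega^M\cdot(n+1-i)\big)^* .$$

*Embeddings.* Every well-ordered subset of $\mathcal W_i$ has type less than $\omega^M\cdot(i+1)$. So an embedding of $\mathcal W_j$ in $\mathcal W_i$ forces $j\le i$. Reverse well-ordered subsets give $j\ge i$ in the same way.

*Reading the summands.* The only intervals of type $\zeta$ in $\mathcal W_i$ are the displayed ones. That an interval $(a,b)$ has type $\zeta$ is a computable $\Pi_3$ condition: it is nonempty, each of its points has an immediate predecessor and successor in it, and any two of its points are finitely far apart.

Quantify existentially over the endpoints of all $r+1$ such intervals, in increasing order, and relativize the sentence of Lemma (19) to the appropriate gap. Since $k(u)\ge2$, this gives a computable $\Sigma_{2k(u)+1}$ sentence $\psi_u$ that holds in $\mathcal W_i$ just in case $u$ is doubled for $i$.

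*The cells.* If $L\sqsubseteq_\alpha L'$, then $P+L+P'\sqsubseteq_\alpha P+L'+P'$ for all countable orders $P,P'$. Indeed, adding fixed summands is a continuous operation on environments, so Lemmas (9) and (10) apply. In particular, the orders $\omega^M\cdot i$ are all $\equiv_{2M}$, and so are their reverses.

Suppose that the paths to $i$ and $j$ diverge at siblings $u$ and $u'$, and put $k=k(u)$. Compare corresponding summands of $\mathcal W_i$ and $\mathcal W_j$.

- The summands $L_w$ with $k(w)<k$ are equal.
- The summands $L_w$ with $k(w)>k$, and the end summands, are $\equiv_{2k+1}$.
- A node $w$ with $k(w)=k$ is doubled for $i$ just in case it has the same parent as $u$ and $w\le u$. The same holds for $j$ and $u'$.

Hence $\mathcal W_i\equiv_{2k}\mathcal W_j$, and $u\le u'$ implies $\mathcal W_i\sqsubseteq_{2k+1}\mathcal W_j$. If $u\not\le u'$, the sentence $\psi_u$ refutes the latter relation. So the cells have the required shape and levels.

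*The agents.* Let $B$ be rooted. We assign a leaf $g(e)$ of $B$ to every $e\in X$ by descending from the root. At each node, consider only the children that lead to a leaf of $B$. There is a least one, by Lemma (4). If $k$ is their common value of $k(u)$, the conditions $e\in[\psi_u]$ are uniformly computably enumerable in the Turing jump $e^{(2k)}$.

Start at the least child. Whenever $e\in[\psi_u]$ has been enumerated for a child $u$ greater than the current one, move to $u$. There are only finitely many moves, and the descent continues from the final child. That child is uniformly computable from $e^{(2k+1)}$, so it is available at the next depth, which uses $e^{(2k+2)}$.

A node $w$ is doubled for $g(e)$ just in case the descent reaches its parent and at some time visits a child $\ge w$ there. This condition on $e$ is $\Sigma^0_{2k(w)+1}$. By Lemma (19), we can therefore compute an environment for $\mathcal W_{g(e)}$ from every $e\in X$.

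If $e$ is an environment for $\mathcal W_i\in B$, then $g(e)=i$. For at each node on the path to $i$, the enumerated children are exactly those $\le$ the next node of the path. Playing $v_0\doteq v_0$ while waiting for the next output turns this computation into the required ability. ∎

### 6.2 Accumulating the losses

Suppose that a shape has $\mathrm{cov}\ge t$ and $\mathrm{cov}^*\le s$, with $t$ an integer. Let $k$ be an integer with $1\le k\le s$. Form a new shape whose root has as children $k+1$ leaves $a_0,\dots,a_k$ and $k+1$ copies $b_0,\dots,b_k$ of the old shape. The only strict comparisons are $a_j<b_i$ for $j\ne i$.

Apply Lemma (16). Weight $s/k\ge1$ on each $a_j$ satisfies the fractional constraints. Integral weights $y_j$ on the $a_j$, with total $Y$, must satisfy $Y-y_i\ge t$ for every $i$. Summing gives $kY\ge(k+1)t$. So the new shape has
$$\mathrm{cov}^*\le s\Big(1+\frac1k\Big),\qquad\mathrm{cov}\ge t+\Big\lceil\frac tk\Big\rceil. \tag{$\dagger$}$$

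(21) *Example:* Start from three incomparable leaves, so that $s=t=3$, and take $k=2$. We obtain twelve computable linear orders for which success probability $2/9$ is attainable, although no team of four agents succeeds.

*Proof of Theorem (18):* Start from 100 incomparable leaves, with $s_0=t_0=100$. Given $(s,t)=(s_j,t_j)$, put
$$r=r_j=t/s,\qquad\rho=\lceil r\rceil,\qquad k=\lceil t/\rho\rceil-1,$$
$$s_{j+1}=s(1+1/k),\qquad t_{j+1}=t+\rho+1.$$
We check by induction that $r_j\ge1$, and that some shape has $\mathrm{cov}\ge t_j$ and $\mathrm{cov}^*\le s_j$.

Theorem (17) gives $t\le s(1+\ln s)$. Since $s\le t$, we get $\rho\le2+\ln t$. Since $t\ge100$, it follows that $\rho(\rho+1)<t$. Thus $1\le k<t/\rho\le s$. Also $t/k>\rho$, so ($\dagger$) supplies the next shape. From $k\ge t/\rho-1$ we get $1+1/k\le t/(t-\rho)$, and hence
$$r_{j+1}\ge r\,\frac{(t+\rho+1)(t-\rho)}{t^2}=r\Big(1+\frac{t-\rho(\rho+1)}{t^2}\Big)>r .$$
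This completes the induction.

Now $t_j\to\infty$ and $\rho(\rho+1)=o(t)$. Moreover, $\ln t_{j+1}-\ln t_j\le(r_j+2)/t_j$. The last display therefore yields
$$r_{j+1}-r_j\ge(1-o(1))\,\frac{r_j}{r_j+2}\,(\ln t_{j+1}-\ln t_j).$$
The fraction is at least $1/3$, so summation shows that $r_j\to\infty$. The fraction then tends to 1, and a second summation gives $r_j\ge(1-o(1))\ln t_j$. Consequently
$$t_j\ge(1-o(1))\,s_j\ln s_j .$$

The $s_j$ increase to infinity, because $t_j\le s_j(1+\ln s_j)$. Also $s_{j+1}/s_j\to1$, because $k\to\infty$. For $p\le1/100$, choose $j$ with $s_j\le1/p<s_{j+1}$, and let $\mathbf A_p$ realize the $j$th shape as in Proposition (20). For larger $p$ take a single world. Theorem (15) gives (b).

The linear program defining $\mathrm{cov}^*$ has a rational optimal solution. Using it to mix the computable agents of Proposition (20) gives (a). The statement about ef-coordination follows from the remark after Definition (2). ∎

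## 7 Related Work

The game of Section 2 is Montalbán's copy-versus-diagonalize game [Mon13], apart from conventions on finite structures and computability. He relates copyable classes to listable classes and to the low property. The proof of Theorem (7) gives a structural criterion for the winner on every finite class, when strategies are unrestricted. For two worlds, the positive half is essentially the noneffective form of Ash and Knight's theorem on pairs [AK90]. We know of no earlier version of the general criterion, or of Theorems (8), (15), (17) and (18).

Lemma (10) is due in substance to Vaught [Vau74]. Its effective relative is the pull-back theorem of [KMV07]. Orders nested along the Borel hierarchy also occur in the classification of Borel functions by Kihara and Montalbán [KM19]. The choice of a maximal attractive child in Lemma (13) follows the pattern of the Knaster–Tarski fixed point argument.

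Inclusions between $\Sigma_1$ and $\Sigma_2$ theories govern several criteria for learning structures [BFS20, BCJ+24], and their computable versions govern reductions to and from $\{\omega,\omega^*\}$ [BGV19]. In those settings the output need not describe a member of the class on illegitimate inputs. Self-centeredness imposes exactly that duty. A waiting argument like Example (5) is used for total operators in [BCJ+24, Remark 2.12].

For identification of computable functions in the limit, Pitt [Pit89] showed that success probability above $1/(n+1)$ can be traded for a team of $n$ learners. Example (21) violates that rule. In the 0/1 coordination paradigm of Montagna and Osherson [MO99], Case, Jain, Montagna, Simi and Sorbi [CJM+05] showed that probabilistic coordinators are not characterized by deterministic teams. Theorems (17) and (18) give the asymptotically exact exchange rate for self-centered agents over finite backgrounds.

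Logarithmic gaps between integral and fractional covers are classical. Lovász's bound [Lov75] depends on the size of the covering sets, and bounds from $\varepsilon$-nets [HW87] depend on VC dimension. Neither parameter is bounded here, since every nonempty subset of a strict $\sqsubseteq_1$-chain is rooted. The rounding in Theorem (17) is the familiar method of largest remainders.

## 8 Summary and Future Work

Over a finite background, the power of self-centered agents to coordinate exactly is determined by the tree of cells and their levels. A defect at one of the first two levels already defeats coordination with a countable class of partners. A defect at any level rules out a universal coordinator. Against sources, teams and probabilities are governed by covers with rooted sets, and the largest team needed to replace probability $p$ has size $(1+o(1))(1/p)\ln(1/p)$.

Two questions remain. The first concerns infinite backgrounds, where least children do not suffice. The nonempty finite pure sets form a $\sqsubseteq_1$-chain with a least member. Yet an opponent can add an element whenever the seeker catches up, and so drive it to describe an infinite set. We do not know whether Theorem (17) holds for countably infinite backgrounds.

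The second concerns effectiveness. We obtained computable coordinators for the backgrounds of Proposition (20), but not for arbitrary rooted backgrounds of computable worlds. Which oracles suffice in general is left open.
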